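# The Cost of the Goemans–Williamson Ratio in Submodular Cover with Graph Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Submodular Cover (SC) asks for a cheapest set on which a submodular function $f$ reaches a threshold $\tau$. Crawford reduced non-monotone SC to unconstrained maximization, losing $\epsilon$ in the value ratio and a factor $O(1/\epsilon^2)$ in cost. We ask how much of this cost is necessary when $f$ is a graph cut function, so that the ratio to aim for is the Goemans–Williamson constant $\gamma\approx0.878$. For expected cost the answer is $\Theta(\sqrt{\ln(1/\epsilon)})$. We give a polynomial-time algorithm with expected value at least $(\gamma-\epsilon)\tau$ and expected cost $O(\sqrt{\ln(1/\epsilon)})$ times the optimum, and we prove a matching lower bound under the Unique Games Conjecture. In particular, no constant factor in cost buys the ratio $\gamma$ itself. A second algorithm has cost ratio $O(\ln(1/\epsilon))$ on every run. The results extend to knapsack-constrained and regularized maximization of cuts.

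## 1 Introduction

A function $f:2^U\to\mathbb R_{\ge0}$ on a universe of size $n$ is *submodular* if the gain from adding an element never increases as the set grows. The basic non-monotone example is the *cut function* of a graph on $U$ with edge weights $b_{uv}\ge0$, given by $f(X)=\sum_{u\in X,\,v\notin X}b_{uv}$. We study the cover problem for this example.

**Problem 1 (Cut-SC).** Given a weighted graph with cut function $f$, costs $w:U\to\mathbb R_{\ge0}$ and a threshold $0<\tau\le\max_Xf(X)$, minimize $w(X)=\sum_{u\in X}w(u)$ subject to $f(X)\ge\tau$. The minimum is denoted $OPT$.

Cut-SC is one of the two applications on which Crawford (2023) tests her algorithms for non-monotone SC. She shows that no efficient value-oracle algorithm can promise a fraction of $\tau$ above $1/2$. Her algorithms, however, inherit the ratio of whichever unconstrained maximization routine they are given. Maximizing a cut over the subsets of a set $K$ is Max-Cut with $U\setminus K$ contracted. So the algorithm of Goemans and Williamson (1995) can be plugged in, which gives value $(\gamma-\epsilon)\tau$ at cost $O(1/\epsilon^2)\,OPT$.

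Under the Unique Games Conjecture (UGC), $\gamma$ cannot be exceeded at any cost (Khot et al., 2007). This leaves the question of what it costs to approach $\gamma$. Must the cost ratio grow as $\epsilon\to0$, and if so, how fast?

**Contributions.** An $(\alpha,\beta)$-bicriteria algorithm returns $S$ with $w(S)\le\alpha\,OPT$ and $f(S)\ge\beta\tau$. It is $(\alpha,\beta)$-bicriteria *in expectation* if these bounds hold for $\mathbb Ew(S)$ and $\mathbb Ef(S)$.

Theorem 1 shows that, under the UGC, $\beta=\gamma-\epsilon$ requires $\alpha=\Omega(\sqrt{\ln(1/\epsilon)})$. This holds even in expectation and with uniform costs.

The algorithm MEAN of Section 3.2 is $(O(\sqrt{\ln(1/\epsilon)}),\gamma-\epsilon)$-bicriteria in expectation, which matches Theorem 1.

The algorithm STRICT of Section 3.3 always has cost $O(\ln(1/\epsilon))\,OPT$, and it reaches $(\gamma-\epsilon)\tau$ with high probability. For this stronger kind of guarantee we do not close the gap between $\sqrt{\ln(1/\epsilon)}$ and $\ln(1/\epsilon)$. To our knowledge, all cost ratios that follow from earlier work are polynomial in $1/\epsilon$.

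Section 3.4 treats the corresponding maximization problems. The results are asymptotic, and we have not tuned the constants.

**Definitions and Notation.** 1) $\gamma=\min_{0<\theta\le\pi}\frac{2\theta}{\pi(1-\cos\theta)}$. The minimizer $\theta_*$ is unique, and $\rho_*=\cos\theta_*\in(-0.70,-0.68)$. 2) $\varphi$ and $\Phi$ are the standard Gaussian density and distribution function. $He_j$ is the monic Hermite polynomial, with squared Gaussian norm $j!$. 3) $c$ and $C$ are positive absolute constants that may change between occurrences. 4) Throughout, $\epsilon\in(0,1/2)$. As is customary, semidefinite programming and Gaussian sampling are treated as exact.

## 2 Related Work

For general non-monotone $f$ and value ratio $1/2-\epsilon$, Feldman and Kuhnle (2025) lowered Crawford's cost factor to $O(1/\epsilon)$. Liu and Zhang (2026) obtained the same factor with a number of queries linear in $n$. Qi (2022) studied the regularized objective $f-w$ and obtained the coefficient $1/2$ on $f$ for cut functions.

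For Max-Cut with an exact cardinality constraint, Raghavendra and Tan (2012) and Makarychev, Pittu and Vakilian (2025) achieve about $0.858$. Austrin and Stanković (2019) show that this is optimal under the UGC. Makarychev et al. also show that the $k/\epsilon$ vertices of largest degree contain a near-optimal solution of size $k$. For uniform costs, running the Goemans–Williamson algorithm on these vertices gives cost ratio $O(1/\epsilon)$. Brakensiek et al. (2025) give an obstacle to reaching $\gamma$ for Max Bisection.

Our rounding changes the signs of vertices close to the hyperplane, as Feige, Karpinski and Langberg (2002) did. It bends the hyperplane by Hermite polynomials, a device used by Braverman et al. (2013) for the Grothendieck constant. The main new ingredient is an oscillating factor in the law of the hyperplane.

Our lower bound passes from threshold roundings (Lewin, Livnat and Zwick, 2002) to hardness by the method of Khot et al. (2007) and Austrin (2010). The new part is a quantitative proof that near-optimal threshold roundings must imitate hyperplane rounding. It uses a stability result in the spirit of Mossel and Neeman (2015) and Eldan (2015), but for a non-Gaussian law.

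## 3 Algorithms and Theoretical Guarantees

We begin with the limit that the algorithms will meet. Its proof is in the appendix.

**Theorem 1.** *Assume the UGC and $\mathrm{NP}\ne\mathrm{RP}$. There are $c,\epsilon_0>0$ such that for every fixed $\epsilon<\epsilon_0$, no randomized polynomial-time algorithm for Cut-SC is $(c\sqrt{\ln(1/\epsilon)},\gamma-\epsilon)$-bicriteria, either in expectation or with constant probability. This holds even for uniform costs.*

All of our algorithms use the standard semidefinite relaxation. It has unit vectors $x_0$ and $x_u$ for $u\in U$. Write
$$\mu_u=\langle x_0,x_u\rangle,\quad \sigma_u=\sqrt{1-\mu_u^2},\quad \rho_{uv}=\langle x_u,x_v\rangle,\quad p_u=\frac{1-\mu_u}2,\quad d_{uv}=\frac{1-\rho_{uv}}2 .$$
The vectors are required to satisfy the triangle inequalities
$$|\mu_u+\mu_v|\le1+\rho_{uv},\qquad|\mu_u-\mu_v|\le1-\rho_{uv}.\tag{1}$$
A set $X$ gives the solution with $x_u=-x_0$ on $X$ and $x_u=x_0$ elsewhere. For this solution $\sum_uw(u)p_u=w(X)$ and $\sum_{\{u,v\}}b_{uv}d_{uv}=f(X)$.

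### 3.1 The Algorithm RIPPLE

Hyperplane rounding selects $u$ with probability $\Theta(\sqrt{p_u})$, so its excess cost comes from vertices with small $p_u$. We would like to select such a vertex with probability $p_u$ instead. This may lose $O(p_u)$ on an incident edge of angle $\theta_*$, where there is nothing to spare.

RIPPLE creates the needed slack by multiplying the Gaussian density by a wave of frequency $\omega$. An edge of angle about $\theta_*$ gains $\Omega(1/\omega^2)$ if it has an endpoint at $\pm x_0$. It changes by only $e^{-\Omega(\omega^2)}$ if both endpoints are far from $\pm x_0$. In between, the wave also has a harmful effect, which we cancel using the polynomial
$$\psi_\nu(t)=e^{-\nu^2/2}\sum_{j\text{ odd},\ j\le1+\nu^2/6}(-1)^{(j-1)/2}\,\frac{\nu^j}{j!}\,He_j(t).$$
The absolute constants $0<a\le1/4$ and $0<\sigma_1\le e^{-12}/3$ are fixed in Claim 1. The frequency $\omega$ is always at least a sufficiently large constant.

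> **Algorithm 1: RIPPLE**
>
> **Input:** vectors satisfying (1), and $\omega$. **Output:** $z\in[0,1]^U$.
>
> 1. Call $u$ *frozen* if $\sigma_u\le\sqrt a/(4\omega)$, *plain* if $\sigma_u>\sigma_1$, and *corrected* otherwise.
> 2. By rejection sampling, draw $g$ with density proportional to $1-a\cos(\omega\langle g,x_0\rangle)$ times the standard Gaussian density.
> 3. Set $s_0=\operatorname{sgn}\langle g,x_0\rangle$, and $s_u=\operatorname{sgn}\langle g,x_u\rangle$ for each $u$ that is not frozen.
> 4. For each corrected $u$, let $t_u=\langle g,x_0-\mu_ux_u\rangle/\sigma_u$ and $\eta_u=\frac{2a}{\omega\mu_u}\psi_{\omega\sigma_u}(t_u)$. If $\langle g,x_u\rangle$ lies between $0$ and $\eta_u$, negate $s_u$ independently with probability $1/\big(2-2a\cos(\omega\langle g,x_0\rangle)\big)$.
> 5. Return $z_u=p_u$ for frozen $u$, and $z_u=\mathbf 1[s_u\ne s_0]$ for all other $u$.

Let $S(z)$ contain each $u$ independently with probability $z_u$. Replacing $x_u$ by $-x_u$ preserves (1) and turns $z_u$ into $1-z_u$. We use this symmetry below.

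#### 3.1.1 Theoretical Guarantees of RIPPLE

**Lemma 1.** *Let $t,\zeta$ be standard Gaussians with correlation $\lambda$, and let $\nu\ge0$. Then (i) $\mathbb E\psi_\nu(t)^2\le4e^{-\nu^2/2}$, and (ii) $|\mathbb E[(\sin\nu t-\psi_\nu(t))\operatorname{sgn}\zeta]|\le|\lambda|^{2+\nu^2/12}$.*

*Proof.* By orthogonality,
$$\mathbb E\psi_\nu^2\le e^{-\nu^2}\sum_{j\le1+\nu^2/6}\frac{\nu^{2j}}{j!}\le e^{-\nu^2}\,4^{1+\nu^2/6}\,e^{\nu^2/4}\le4e^{-\nu^2/2}.$$
Since $e^{i\nu t}=e^{-\nu^2/2}\sum_j(i\nu)^jHe_j(t)/j!$, the polynomial $\psi_\nu$ is a truncated Hermite expansion of $\sin\nu t$. The remainder has norm at most $1$, and all its degrees satisfy $j\ge\max\{3,1+\nu^2/6\}\ge2+\nu^2/12$. Conditioning on $\zeta$ multiplies degree $j$ by $\lambda^j$, which gives (ii). ∎

**Lemma 2.** *For every $u$, $z_u\le C\omega^2p_u$ always, and $\mathbb Ez_u\le C\omega p_u$.*

*Proof.* Both bounds are immediate if $u$ is frozen or $\mu_u\le0$. Otherwise $p_u\ge\sigma_u^2/4$ and $\sigma_u\ge c/\omega$, which gives the first bound.

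The density of $g$ is at most twice the Gaussian density. So Step 3 gives $s_u\ne s_0$ with probability $O(\sigma_u)$. Under the Gaussian law, $\langle g,x_u\rangle$ is independent of $t_u$. So Step 4 negates $s_u$ with probability $O(\mathbb E|\eta_u|)$, which is $O(1/\omega)$ by Lemma 1(i). Hence $\mathbb Ez_u=O(\sigma_u)=O(\omega p_u)$. ∎

**Lemma 3.** *Every pair $u,v$ is separated by $S(z)$ with probability at least $(\gamma-2e^{-\sigma_1^2\omega^2/4})\,d_{uv}$.*

*Proof.* Write $\rho_{uv}=\rho=\cos\theta$. If $\mu_u>0$, then (1) gives
$$|\mu_v-\rho|\le1-\mu_u\le\sigma_u^2.\tag{2}$$
In this proof $\mathbb E$ refers to a *standard* Gaussian $g$, and $g_0=\langle g,x_0\rangle$. For two vertices that are not frozen, put $D=-\mathbb E[(1-a\cos\omega g_0)s_us_v]$. The normalizing constant in Step 2 is $1-ae^{-\omega^2/2}\le1$. Hence $\Pr[s_u\ne s_v]\ge(1+D)/2$ whenever $D\ge0$.

**Claim 1.** *The constants $a$ and $\sigma_1$ can be chosen so that the following holds. Let $\rho\in[-0.75,-0.6]$ and let $v$ be plain. Suppose that $u$ is corrected with $\mu_u>0$, or that $x_u=x_0$ and $s_u=s_0$. Then, with $\nu=\omega\sigma_u$,*
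$$\Pr[s_u\ne s_v]\ge\frac\theta\pi+\frac{a\,e^{-\nu^2/2}}{16\omega^2}-e^{-\omega^2/2}.$$

*Proof of Claim 1.* The implied constants here do not depend on $a$ or $\sigma_1$. Let $y=\langle g,x_u\rangle$, $t=t_u$ and $\zeta=\langle g,x_v-\rho x_u\rangle/\sin\theta$. Then $y$ is independent of $(t,\zeta)$, and $\omega g_0=\omega'y+\nu t$ with $\omega'=\omega\mu_u$. By (2), the correlation $\lambda$ of $t$ and $\zeta$ satisfies
$$|\lambda|=\frac{|\mu_v-\rho\mu_u|}{\sigma_u\sin\theta}\le3\sigma_u.$$
If $x_u=x_0$, take $t$ to be an independent Gaussian, so that $\nu=\lambda=\eta_u=0$.

Let $k=-\rho/\sin\theta\in[0.75,1.14]$. Before Step 4, $-s_us_v$ equals $\chi=\operatorname{sgn}(y)\operatorname{sgn}(ky-\zeta)$, and $\mathbb E\chi=2\theta/\pi-1$. Write
$$D=2\theta/\pi-1+D_1+D_2,$$
where $D_1=-a\,\mathbb E[\chi\cos\omega g_0]$ and $D_2$ is the change caused by Step 4.

We have $\chi=-1$ exactly when $y$ is between $0$ and $\zeta/k$. Also $\mathbb E[e^{i\nu t}\mid\zeta]=\Gamma e^{i\nu\lambda\zeta}$, where $\Gamma=e^{-\nu^2(1-\lambda^2)/2}\ge e^{-\nu^2/2}$. By the symmetry $g\mapsto-g$,
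$$D_1=-ae^{-\omega^2/2}+4a\Gamma\operatorname{Re}\int_0^\infty\varphi(\zeta)e^{i\nu\lambda\zeta}\int_0^{\zeta/k}\varphi(y)e^{i\omega'y}\,dy\,d\zeta .$$
Integration by parts gives, uniformly in $Y\ge0$,
$$\int_0^Y\varphi(y)e^{i\omega'y}dy=\frac{\varphi(Y)e^{i\omega'Y}}{i\omega'}-\frac{\varphi(0)}{i\omega'}+\frac{\varphi'(Y)e^{i\omega'Y}}{\omega'^2}+O(\omega^{-3}).$$
In the outer integral, the first and third terms oscillate with frequency $W=\omega'/k+\nu\lambda\in[\omega/2,2\omega]$. Integrating by parts in $\zeta$ shows that together they contribute $\varphi(0)^2/(\omega'W)+O(\omega^{-3})$. The real part of this is at least $1/(16\omega^2)$. The second term contributes the real part $-\frac{\varphi(0)}{\omega'}\int_0^\infty\varphi(\zeta)\sin(\nu\lambda\zeta)\,d\zeta$. Therefore
$$D_1\ge-ae^{-\omega^2/2}+\frac{ae^{-\nu^2/2}}{4\omega^2}-\frac{2a\varphi(0)}{\omega'}\,\mathbb E[\sin(\nu t)\operatorname{sgn}\zeta].\tag{3}$$

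The probability in Step 4, multiplied by $1-a\cos\omega g_0$, equals $1/2$. A negation changes $\chi$ by $-2\chi$. Thus, with an oriented integral,
$$D_2=\mathbb E\int_0^{\eta_u}\varphi(y)\,\mathbb E[\operatorname{sgn}(\zeta-ky)\mid t]\,dy .$$
The integrand is $O(1)$-Lipschitz in $y$, because $\zeta$ has conditional variance $1-\lambda^2\ge1/2$. Hence
$$D_2\ge\frac{2a\varphi(0)}{\omega'}\,\mathbb E[\psi_\nu(t)\operatorname{sgn}\zeta]-C\,\mathbb E\eta_u^2.\tag{4}$$

Lemma 1(i) gives $\mathbb E\eta_u^2\le Ca^2e^{-\nu^2/2}/\omega^2$. We have $|\lambda|\le3\nu/\omega$ and $|\lambda|\le3\sigma_1\le e^{-12}$. So the bound in Lemma 1(ii) is at most $9\sigma_1\nu e^{-\nu^2}/\omega\le9\sigma_1e^{-\nu^2/2}/\omega$. Adding (3) and (4) gives
$$D_1+D_2\ge-ae^{-\omega^2/2}+\frac{ae^{-\nu^2/2}}{\omega^2}\Big(\frac14-C\sigma_1-Ca\Big).$$
Fix $a$ and $\sigma_1$ so that the last bracket is at least $1/8$. This proves the claim.

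We now distinguish three cases.

*Case 1: $\rho\in[-0.70,-0.68]$.* Since $\theta/\pi\ge\gamma d_{uv}$ and $d_{uv}\ge1/2$, it suffices to prove the bound $\theta/\pi-e^{-\sigma_1^2\omega^2/4}$.

Suppose both vertices are plain. By (1), the component of $x_0$ orthogonal to $x_u$ and $x_v$ has squared length
$$1-\frac{(\mu_u+\mu_v)^2}{2(1+\rho)}-\frac{(\mu_u-\mu_v)^2}{2(1-\rho)}\ \ge\ 1-\max\{|\mu_u|,|\mu_v|\}\ \ge\ \frac{\sigma_1^2}2 .$$
Integrating $g$ in that direction first gives $|\mathbb E[s_us_v\cos\omega g_0]|\le e^{-\sigma_1^2\omega^2/4}$, as required.

Otherwise we may assume by symmetry that $\sigma_u\le\sigma_1$ and $\mu_u>0$. Then $v$ is plain by (2). If $u$ is corrected, apply Claim 1. If $u$ is frozen, apply Claim 1 to $x_0$ and $x_v$. By (2), $|\arccos\mu_v-\theta|/\pi\le\sigma_u^2/2$, and also $p_u\le\sigma_u^2/2$. So the separation probability is at least
$$\Pr[s_v\ne s_0]-p_u\ \ge\ \frac\theta\pi+\frac a{16\omega^2}-\sigma_u^2-e^{-\omega^2/2}\ \ge\ \frac\theta\pi-e^{-\omega^2/2}.$$

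*Case 2: $\rho\notin[-0.70,-0.68]$ and $\theta\ge1/20$.* Here $\theta/\pi-\gamma d_{uv}\ge c$, so an error of $O(1/\omega)$ is affordable. Except with probability $O(1/\omega)$, each vertex is placed on the side given by $\operatorname{sgn}\langle g,x_u\rangle$. For corrected vertices this was shown in Lemma 2, and for frozen ones it follows from $\sigma_u=O(1/\omega)$.

Fix the component of $g$ orthogonal to $x_0$. As a function of $g_0$, the product $\operatorname{sgn}\langle g,x_u\rangle\operatorname{sgn}\langle g,x_v\rangle$ is constant on each of at most three intervals. On any interval, $\int\varphi(g_0)\cos(\omega g_0)\,dg_0=O(1/\omega)$. So the separation probability is at least $\theta/\pi-O(1/\omega)$.

*Case 3: $\theta<1/20$.* If both vertices are frozen, we may assume that both vectors are near $x_0$. The separation probability is then $p_u+p_v-2p_up_v\ge0.9(p_u+p_v)$, which is at least $0.9\,d_{uv}$ by (1).

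Otherwise, replace the frozen vector, if there is one, by the nearer of $\pm x_0$. The new angle is at least $\theta/2$, because the other vector is farther from that pole. The density of $g$ is at least $3/4$ of the Gaussian density. Given $g$, each vertex independently follows the sign of its new vector with probability at least $1/3$. So the separation probability is at least $\frac34\cdot\frac19\cdot\frac\theta{2\pi}\ge\theta^2/4\ge d_{uv}$. ∎

### 3.2 The Algorithm MEAN

MEAN minimizes $\sum w(u)p_u$ subject to (1) and $\sum b_{uv}d_{uv}\ge\tau$. It runs RIPPLE with $\omega=C\sqrt{\ln(1/\epsilon)}$, where $C$ is large enough that $2e^{-\sigma_1^2\omega^2/4}\le\epsilon/2$. It returns $S(z)$.

#### 3.2.1 Theoretical Guarantees of MEAN

**Theorem 2.** *MEAN runs in polynomial time and returns $S$ with $\mathbb Ef(S)\ge(\gamma-\epsilon)\tau$ and $\mathbb Ew(S)=O(\sqrt{\ln(1/\epsilon)})\,OPT$.*

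*Proof.* The relaxation has value at most $OPT$. Sum Lemma 2 over the vertices and Lemma 3 over the edges. ∎

### 3.3 The Algorithm STRICT

Let $F(z)=\mathbb E[f(S(z))\mid z]$, which is an explicit quadratic polynomial. STRICT replaces the final sampling by the pipage rounding of Ageev and Sviridenko (2004).

> **Algorithm 2: STRICT**
>
> 1. For each $M\in\{w(u):u\in U\}$, solve the relaxation of MEAN with $x_u=x_0$ imposed whenever $w(u)>M$. Keep the feasible choice minimizing $M+\sum w(u)p_u$.
> 2. If some $u$ has $w(u)\le M$ and $f(\{u\})\ge\tau$, return $\{u\}$.
> 3. Run RIPPLE $\lceil2n^2/\epsilon\rceil$ times with the $\omega$ of MEAN. Keep the $z$ with largest $F(z)$.
> 4. Round $z$ by pipage rounding and return the resulting set.

#### 3.3.1 Theoretical Guarantees of STRICT

**Theorem 3.** *STRICT runs in time polynomial in the input size and $1/\epsilon$. Its output $S$ satisfies (i) $w(S)=O(\ln(1/\epsilon))\,OPT$ always, and (ii) $f(S)\ge(\gamma-\epsilon)\tau$ with probability at least $1-e^{-n}$.*

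*Proof.* One candidate for $M$ is the largest cost in an optimal set. So Step 1 achieves $M+\sum w(u)p_u\le2\,OPT$. This settles the case in which Step 2 returns.

The function $F$ is linear in each coordinate and convex in each direction $w(v)\mathbf 1_u-w(u)\mathbf 1_v$. We can therefore make all but one coordinate of $z$ integral without decreasing $F$ or changing $\sum w(u)z_u$. Rounding the last coordinate in the better direction costs at most $M$. Lemma 2 now gives (i).

If Step 2 does not return, then $F(z)\le n\tau$ in every run. Lemma 3 gives $\mathbb EF(z)\ge(\gamma-\epsilon/2)\tau$. So each run reaches $(\gamma-\epsilon)\tau$ with probability at least $\epsilon/(2n)$, which gives (ii). ∎

### 3.4 Algorithms for Maximization

**Theorem 4.** *Let $f$ be a cut function.*

*(i) Given a budget $\kappa$, the guarantees of Theorems 2 and 3 can be achieved with $\kappa$ in place of $OPT$ and $\max\{f(X):w(X)\le\kappa\}$ in place of $\tau$.*

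*(ii) For some $\alpha=O(\sqrt{\ln(1/\epsilon)})$, one can find in polynomial time a set $S$ with $\mathbb E[f(S)-w(S)]\ge\max_X\{(\gamma-\epsilon)f(X)-\alpha w(X)\}$.*

*Under the assumptions of Theorem 1, the factor $\sqrt{\ln(1/\epsilon)}$ is optimal up to a constant in both parts.*

*Proof.* For (i), impose $x_u=x_0$ whenever $w(u)>\kappa$, and maximize $\sum b_{uv}d_{uv}$ subject to (1) and $\sum w(u)p_u\le\kappa$. Then round as before. Every remaining singleton is feasible, so $F(z)$ is at most $n$ times the optimum.

For (ii), maximize $(\gamma-\epsilon)\sum b_{uv}d_{uv}-\alpha\sum w(u)p_u$ subject to (1), with $\alpha=C\omega$ from Lemma 2, and return $S(z)$.

The proof of Theorem 1 uses the algorithm only through inequality (13). Both guarantees imply that inequality, taking $\kappa=W$ in (i). ∎

## Appendix A: Additional Content to Section 3

This appendix proves Theorem 1. Throughout,
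$$\rho=\rho_*,\qquad s=\sin\theta_*,\qquad k=|\rho|/s,\qquad E_*=1-2\theta_*/\pi=-\tfrac2\pi\arcsin|\rho|.$$
Besides Hadamard's three-circles theorem, we use the following known results.

**(B)** (Borell, 1985; equality case by Mossel and Neeman, 2015.) Let $F:\mathbb R^2\to[-1,1]$ have Gaussian mean zero and Hermite components $F^{=i}$, and let $0<r<1$. Then $\sum_ir^i\|F^{=i}\|_2^2\le\frac2\pi\arcsin r$. If $F$ is $\pm1$-valued, equality forces $F$ to be the sign of a linear form almost everywhere.

**(M)** (Mossel, 2010, Theorem 1.14.) Let $(x_i,x_i')$ be i.i.d. pairs of signs with full support and correlation coefficient $r\le0$. Let $Z,Z'$ be standard Gaussians with correlation $r$. For every $\zeta>0$ there is $\iota>0$, independent of the number of coordinates, with the following property. If $F,F'$ are $[0,1]$-valued and all their influences are at most $\iota$, then
$$\mathbb E[F(x)F'(x')]\ge\Pr[Z\le\Phi^{-1}(\mathbb EF),\ Z'\le\Phi^{-1}(\mathbb EF')]-\zeta.$$

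**(T)** (The two-constants theorem; see Ransford, 1995.) Fix a segment and a compact set in the open right half-plane. There is $c>0$ such that every analytic function bounded by $1$ on the half-plane and by $\delta\le1$ on the segment is bounded by $\delta^c$ on the compact set.

### A.1 Half-Planes Remain Optimal near the Gaussian Law

Let $P_0$ be the standard Gaussian density on $\mathbb R^2\times\mathbb R^2$. For a function $G$ on $\mathbb R^2$, put $\|G\|=\int|G(x)|e^{-|x|^2/3.4}dx$.

**Lemma 4.** *There are $c,\delta_0>0$ with the following property. Let $(X,Y)$ have a density $P$ on $\mathbb R^2\times\mathbb R^2$ such that*

- *(a) $P$ is invariant under $(x,y)\mapsto(x\cos\phi+y\sin\phi,\ x\sin\phi-y\cos\phi)$ for all $\phi$;*
- *(b) $(2\pi)^{-2}e^{-(|x|^2+|y|^2)/1.8}\le P(x,y)\le2P_0(x,y)$;*
- *(c) $\sup|P-P_0|\le\delta_0$.*

*Let $F:\mathbb R^2\to\{\pm1\}$ be measurable. Let $\mathbf n$ be a unit vector of which $\int xF(x)e^{-|x|^2/2}dx$ is a non-negative multiple. Put $H(x)=\operatorname{sgn}\langle\mathbf n,x\rangle$ and $X'=\rho X+sY$. Then*
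$$\mathbb E[F(X)F(X')]\ge E_*+c\,\|F-H\|^2.$$

*Proof.* The hypotheses are preserved when $x$ and $y$ are rotated together, so assume $\mathbf n=(1,0)$. Put $G=F-H$, so that $|G|\le2$ and $GH\le0$. Define
$$D=\int|G(x)|\min\{1,|x_1|\}\,e^{-|x|^2/1.8}dx .$$

*Expansion.* By (a), $(X_1,Y_1)$ is rotation invariant, $(X,X')$ is exchangeable, and $P$ is even in $y$. Hence $\mathbb E[H(X)H(X')]=E_*$, and
$$\mathbb E[F(X)F(X')]-E_*=T+Q,$$
where
$$T=2\int|G|V,\qquad V(x)=\int_{|y_1|<k|x_1|}P(x,y)\,dy,\qquad Q=\iint K(x,x')G(x)G(x').$$
Here $K$ is the density of $(X,X')$. By (b) and $1+|\rho|\le1.7$,
$$T\ge cD,\qquad K(x,x')\le Ce^{-(|x|^2+|x'|^2)/3.4}.\tag{5}$$

*Norm estimates.* Any function $0\le h\le2$ on $[0,\infty)$ satisfies
$$\Big(\int h\Big)^2\le4\int t\,h(t)\,dt,\tag{6}$$
because for a given mass the right side is smallest when $h=2$ on an initial interval. For $0<r\le1$ and $R\ge0$ we obtain
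$$\|G\mathbf 1_{|x_1|\le r,\,|x_2|\ge R}\|\le Ce^{-cR^2}\sqrt D,\qquad\|G\mathbf 1_{|x_1|>r}\|\le C(D/r)^{0.52}.\tag{7}$$
The first bound uses (6) in $x_1$ and Cauchy–Schwarz in $x_2$, together with $2/3.4>1/1.8$. The second is Hölder's inequality, together with $0.52/1.8<1/3.4$. Since $D\le C$, taking $r=1$ and $R=0$ gives $\|G\|\le C\sqrt D$. It therefore suffices to prove $T+Q\ge cD$.

Suppose this fails for every choice of $c$ and $\delta_0$. Then there is a sequence of pairs $(P,F)$ with $\sup|P-P_0|\to0$, $D>0$ and $T+Q\le o(D)$. All limits below are along this sequence.

*First, $D\to0$.* By (b), $P\to P_0$ in $L^1$. So $\sum_i\rho^i\|F^{=i}\|_2^2\le E_*+o(1)$. Pass to a subsequence on which $F$ converges weakly in Gaussian $L^2$ to some $F_\infty$ with $|F_\infty|\le1$. Each Hermite level is finite-dimensional and $\rho^i\to0$, so $\sum_i\rho^i\|F_\infty^{=i}\|_2^2\le E_*$.

The even levels contribute non-negatively. Hence the odd part of $F_\infty$ attains equality in (B) with $r=|\rho|$. The functional in (B) is strictly convex, so this odd part is $\pm1$-valued. It is therefore the sign of a linear form, and it equals $F_\infty$ because $|F_\infty|\le1$. The condition on $\mathbf n$ passes to the limit and gives $F_\infty=H$. Since $|G|=1-FH$, weak convergence implies $D\to0$.

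*Second variation.* Fix a large $R$, and let $B=\{|x_1|\le D^{0.01},\ |x_2|\le R\}$. By (7),
$$\|G\mathbf 1_{B^c}\|\le(Ce^{-cR^2}+o(1))\sqrt D.\tag{8}$$
Let $\varphi_\rho$ be the density of two standard Gaussians with correlation $\rho$. Uniformly for $x,x'\in B$,
$$K(x,x')=\frac{\varphi_\rho(x_2,x_2')}{2\pi s}+o(1),\qquad V(x)\ge(1-o(1))\frac k\pi|x_1|\varphi(x_2).$$
Put $\eta(x_2)=\int G\mathbf 1_B\,dx_1$, and let $\hat\eta_i$ be its orthonormal Hermite coefficients. The function $G$ has opposite signs on the two sides of $x_1=0$, so (6) gives $\eta^2\le4\int|G\mathbf 1_B|\,|x_1|\,dx_1$. Consequently
$$T\ge(1-o(1))\frac{|\rho|}{2\pi s}\sum_i\hat\eta_i^2.$$
By (5), (8) and $\|G\|\le C\sqrt D$,
$$Q\ge\frac1{2\pi s}\sum_i\rho^i\hat\eta_i^2-(Ce^{-cR^2}+o(1))D.$$
The choice of $\mathbf n$ gives $\int G(x)x_2e^{-|x|^2/2}dx=0$. With (8), this yields $|\hat\eta_1|\le(Ce^{-cR^2}+o(1))\sqrt D$. For every $i\ne1$ we have $\rho^i\ge-|\rho|^3$. Therefore
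$$T+Q\ge(1-\rho^2-o(1))\,T-(Ce^{-cR^2}+o(1))D.$$
Since $T\ge cD$, a large enough $R$ contradicts $T+Q\le o(D)$. ∎

### A.2 Limitations of Threshold Rounding

For $\mu\in(-1,1)$, write $\sigma=\sqrt{1-\mu^2}$ and $p(\mu)=(1-\mu)/2$. Call $(\mu,\mu')$ *admissible* if
$$|\mu+\mu'|<1+\rho,\qquad|\mu-\mu'|<1-\rho,\qquad\mu\mu'>\rho.$$
For an admissible pair there are random signs $x,x'$ with full support, means $\mu,\mu'$ and $\mathbb Exx'=\rho$. Their correlation coefficient is negative.

A *profile* is a measurable function $q:(-1,1)\to[0,1]$. Define
$$S_q(\mu,N)=\operatorname{sgn}\big(N-\sigma\Phi^{-1}(q(\mu))\big),\qquad A_q(\mu,\mu')=\mathbb E[S_q(\mu,N)S_q(\mu',N')].$$
Here $(N,N')$ is centered Gaussian with variances $1-\mu^2$ and $1-\mu'^2$ and covariance $\rho-\mu\mu'$. Thus $q(\mu)$ is the probability of selecting a vertex of bias $\mu$, and $(1-A_q)/2$ is the probability of cutting an edge.

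Let $L=\ln(1/\epsilon)$, $\mathbf e=(1,0)$ and $\mathbf e'=(\rho,s)$. Define
$$\mathcal K_\epsilon=\{(\langle m,\mathbf e\rangle,\langle m,\mathbf e'\rangle):m\in\mathbb R^2,\ |m|\le0.3\}\ \cup\ \{(\mu,\rho\mu):\mu^2\le1-1/L\}.$$
This is a compact set of admissible pairs. For the first family, use $0.3\sqrt{2(1\pm\rho)}<1\pm\rho$.

**Lemma 5.** *There is $c_0>0$ such that the following holds for all small $\epsilon$. Let $q$ be a finitely supported random profile with $\mathbb EA_q\le E_*+\epsilon$ on $\mathcal K_\epsilon$. Then $\mathbb Eq(\mu)\ge c_0\sqrt L\,p(\mu)$ for some $\mu$ with $\mu^2\le1-1/L$.*

*Proof.* Call a quantity *negligible* if it is $O(e^{-cL})$. Square roots and multiplication by powers of $L$ preserve this property.

**Step 1: near $\mu=0$ the thresholds are almost linear.** Let $\beta$ be a standard Gaussian in $\mathbb R^2$, and let $m=\beta/\sqrt L$. Given $m$, let $\mathbf N\in\mathbb R^2$ be centered Gaussian with covariance $I-mm^{\mathsf T}$ if $|m|\le0.3$, and with covariance $I$ otherwise. For large $L$, the pair $X=(\beta_1,\mathbf N_1)$, $Y=(\beta_2,\mathbf N_2)$ satisfies (a)–(c) of Lemma 4.

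Let $F_q(x)=S_q(x_1/\sqrt L,x_2)$ for $|x_1|<\sqrt L$, and let $F_q=1$ elsewhere. Given $q$ and $m$ with $|m|\le0.3$, the mean of $F_q(X)F_q(X')$ is $A_q(\langle m,\mathbf e\rangle,\langle m,\mathbf e'\rangle)$. Also $\Pr[|m|>0.3]=e^{-0.045L}$. Lemma 4 therefore gives half-plane functions $H_q$ with
$$\mathbb E\|F_q-H_q\|\le Ce^{-0.0225L}.$$
Since $F_q$ is non-decreasing in $x_2$, the normal of $H_q$ can be taken to have non-negative second coordinate. An arbitrarily small perturbation makes that coordinate positive. Then $H_q(\sqrt L\mu,N)=\operatorname{sgn}(N+\xi\mu)$ for a real slope $\xi=\xi(q)$.

Define
$$\operatorname{err}(\mu)=\Pr[S_q(\mu,N)\ne\operatorname{sgn}(N+\xi\mu)],$$
where the probability is over $q$ and an independent $N\sim\mathcal N(0,\sigma^2)$. For $|\mu|\le0.2$, the weight $e^{-L\mu^2/3.4}$ is at least $e^{-0.012L}$. Hence $\int_{-0.2}^{0.2}\operatorname{err}(\mu)\,d\mu$ is negligible.

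**Step 2: the squared slope is almost a squared Gaussian.** For $\operatorname{Re}z\ge0$, put
$$\mathcal L(z)=\mathbb Ee^{-z\xi^2/2},\qquad\Delta(z)=\mathcal L(z)-(1+z)^{-1/2}.$$
A standard Gaussian $\xi$ would give $\Delta=0$. Gaussian integration gives, for $t\ge0$,
$$\mathbb Ee^{-t(N+\xi\mu)^2/2}=(1+t\sigma^2)^{-1/2}\,\mathcal L\Big(\frac{t\mu^2}{1+t\sigma^2}\Big).\tag{9}$$
For $|m|\le0.2$, let
$$\Psi(m)=\mathbb E[\operatorname{sgn}\langle\mathbf N+\xi m,\mathbf e\rangle\operatorname{sgn}\langle\mathbf N+\xi m,\mathbf e'\rangle]-E_*.$$
By hypothesis, $\Psi(m)\le\epsilon+2\operatorname{err}(\langle m,\mathbf e\rangle)+2\operatorname{err}(\langle m,\mathbf e'\rangle)$. So the positive part of $\Psi$ has negligible integral over this disc.

Write $m=R(\cos\phi,\sin\phi)$. Then $\mathbf N+\xi m$ is distributed as the rotation by $\phi$ of $\mathbf W=(\xi R+\sqrt{1-R^2}Z_1,\ Z_2)$, where $Z_1,Z_2$ are independent standard Gaussians. Thus $\Psi(m)=\mathbb E\chi(\phi+\arg\mathbf W)$, where
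$$\chi(\phi)=\operatorname{sgn}(\cos\phi)\operatorname{sgn}(\cos(\phi-\theta_*))-E_*.$$
The function $\chi$ has mean zero. So $\Psi$ has mean zero on every circle, and $\int|\Psi|$ is negligible. Moreover $|\int_0^{2\pi}\chi(\phi)e^{-2i\phi}d\phi|=4s\ne0$. Taking the second Fourier coefficient of $\Psi$ on each circle shows that $\int_0^{0.2}|\mathbb E\cos(2\arg\mathbf W)|\,R\,dR$ is negligible.

We have $\cos(2\arg\mathbf W)=1-\int_0^\infty Z_2^2e^{-t|\mathbf W|^2/2}dt$ and $\mathbb E[Z_2^2e^{-tZ_2^2/2}]=(1+t)^{-3/2}$. Apply (9) with $\mu=R$, and substitute $z=tR^2/(1+t(1-R^2))$. This gives
$$R^2\,\mathbb E\cos(2\arg\mathbf W)=-J\Big(\frac{R^2}{1-R^2}\Big),\qquad J(Z)=\int_0^Z(1+z)^{-3/2}\Delta(z)\,dz.$$
So $J$ has negligible $L^1$ norm on $[0.01,0.04]$. As $J$ is $1$-Lipschitz there, its supremum there is negligible too. The function $J$ is analytic and bounded by an absolute constant on $\operatorname{Re}z>0$. By (T) and Cauchy's derivative estimate, $\Delta$ is negligible on every fixed compact subset of $\operatorname{Re}z>0$.

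**Step 3: extending the estimate to $z$ of order $L$.** Fix $c_1>0$ such that, for large $L$, $|\Delta|\le e^{-c_1L}$ on $|z-1|\le1/2$. We claim that for $1\le Z\le c_1L/6$,
$$|\Delta(Z)|\le6Z^{-1/2}e^{-c_1L/(2Z)}\le\tfrac12(1+Z)^{-1/2}.\tag{10}$$
The second inequality holds because $6\sqrt2e^{-3}<1/2$. For the first, suppose that $\mathcal L(x)\le2(1+x)^{-1/2}$ on $[0,Z]$. This is true for $Z=1$.

On the disc $|z-Z|<Z$, with $x=\operatorname{Re}z$, we have $|z|^2\le2Zx$. Since $|\mathcal L(z)|\le\mathcal L(x)$ and $\mathcal L$ is non-increasing, $|\Delta(z)|\le3\min\{x,Z\}^{-1/2}\le3\sqrt{2/x}$. So the function $z\Delta(z)/(6\sqrt Z)$ is bounded by $1$ on the disc, and by $e^{-c_1L}$ where $|z-1|\le1/2$.

The map
$$z\mapsto\frac{Z(z-1)}{(Z-1)z+Z}$$
sends the disc onto the unit disc and sends $Z$ to $1-1/Z$. Any point whose image has modulus at most $1/5$ satisfies $|z-1|\le(|z-1|+2)/5$, and hence $|z-1|\le1/2$. Since $\ln5<2$, the three-circles theorem gives the first inequality of (10).

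Now (10) shows that the supposition holds strictly at $Z$. By continuity, it persists up to $c_1L/6$, which proves the claim.

**Step 4: moving towards $\mu=1$.** For the pair $(\mu,\rho\mu)$ we can write $N'=\rho N+sZ'$, with $Z'$ an independent standard Gaussian. Let $y=N+\xi\mu$ and $\Lambda(y)=2\Phi(ky)-1$. Given $q$ and $N$, the mean of $\operatorname{sgn}(N'+\xi\rho\mu)=\operatorname{sgn}(\rho y+sZ')$ is $-\Lambda(y)$. The hypothesis at this pair therefore gives
$$2\,\mathbb E\big[\Lambda(|y|)\,\mathbf 1_{S_q(\mu,N)\ne\operatorname{sgn}y}\big]\le\epsilon+2\operatorname{err}(\rho\mu)+h(\mu),\tag{11}$$
where $h(\mu)=\mathbb E\Lambda(|y|)+E_*$. A standard Gaussian $\xi$ would give $h=0$.

Craig's formula for the Gaussian tail states that $1-\Lambda(|y|)=\frac2\pi\int_0^{\pi/2}e^{-k^2y^2/(2\sin^2\phi)}d\phi$. Combining it with (9) yields
$$|h(\mu)|\le\int_0^{\pi/2}|\Delta(z_\phi)|\,d\phi,\qquad z_\phi=\frac{k^2\mu^2}{\sin^2\phi+k^2\sigma^2}.$$

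If $0.1\le|\mu|\le0.7$, then $h(\mu)$ is negligible by Step 2, and $y$ has bounded density. The left side of (11) is then at least $c\operatorname{err}(\mu)^2$. So in this range, $\operatorname{err}(\mu)$ is negligible whenever $\operatorname{err}(\rho\mu)$ is.

Let $M\ge\max\{1,12/c_1\}$ be a constant to be chosen. The positive $\mu$ with $M/L\le\sigma^2\le2M/L$ form an interval of length at least $1/(2L)$. Since $|\rho|^5<0.2$, Step 1 gives such a $\mu$ for which $\operatorname{err}(\rho^5\mu)$ is negligible. Four applications of the previous paragraph show that $\operatorname{err}(\rho\mu)$ is negligible.

For this $\mu$ we have $c\le z_\phi\le L/M$. Step 2 and (10) give $|\Delta(z_\phi)|\le Cz_\phi L^{-3/2}$. Hence
$$|h(\mu)|\le\frac{C}{\sigma L^{3/2}}\le C\sigma^2M^{-3/2}.$$
Since $\Lambda(\sigma)\ge c\sigma$, inequality (11) gives, for large $L$,
$$\Pr[y\le-\sigma,\ S_q(\mu,N)=1]\le C\sigma M^{-3/2}.$$
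On the other hand, $\Phi(-1-|t|)\ge ce^{-t^2}$ for all $t$. With (10), this gives
$$\Pr[y\le-\sigma]\ge c\,\mathcal L(2/\sigma^2)\ge c\sigma.$$
These constants do not depend on $M$. For $M$ large enough, $\mathbb Eq(\mu)=\Pr[S_q(\mu,N)=-1]\ge c\sigma$. Since $p(\mu)\le\sigma^2\le\sigma\sqrt{2M/L}$, the lemma follows. ∎

### A.3 Proof of Theorem 1

**A finite gadget.** Apply Lemma 5 with $3\epsilon$ in place of $\epsilon$. Put $L=\ln(1/(3\epsilon))$ and $\alpha=c_0\sqrt L/3$.

The value $A_q(\mu,\mu')$ is a uniformly continuous function of $q(\mu)$, $q(\mu')$ and the correlation of $N$ and $N'$. So there is a finite set $\mathcal M\subset(-1,1)$ of rationals such that rounding biases to $\mathcal M$ has three properties:

- Pairs in $\mathcal K_{3\epsilon}$ remain admissible.
- On these pairs, for fixed selection probabilities, $A_q$ changes by at most $\epsilon$.
- For $\mu^2\le1-1/L$, $p(\mu)$ at most doubles.

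Let $e$ range over the admissible pairs in $\mathcal M^2$. No finitely supported distribution on $q\in[0,1]^{\mathcal M}$ has $\mathbb EA_q(e)\le E_*+2\epsilon$ for all $e$ and $\mathbb Eq(\mu)\le\alpha p(\mu)$ for all $\mu\in\mathcal M$. Otherwise, composing $q$ with the rounding would contradict Lemma 5.

The attainable vectors of expectations form a compact convex set, so they can be strictly separated from the region defined by these inequalities. This gives weights $\lambda_e,w_\mu\ge0$ and a gap $\delta>0$. With $B=\sum_e\lambda_e$ and $W=\sum_\mu w_\mu p(\mu)$, every $q\in[0,1]^{\mathcal M}$ satisfies
$$\sum_e\lambda_e\frac{1-A_q(e)}2-\sum_\mu w_\mu q(\mu)\le\Big(\frac{\theta_*}\pi-\epsilon\Big)B-\alpha W-\delta.\tag{12}$$
After reducing $\delta$, we may take all weights to be positive rationals. Put $\zeta=\min\{0.1,\delta/(14B)\}$. Take $\iota$ from (M), small enough for every $e$.

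**The reduction.** A unique game consists of a biregular bipartite graph on $V\cup V'$ and a permutation $\pi_{vv'}$ of $[R]$ for each edge. A labeling $\ell$ satisfies an edge if $\pi_{vv'}(\ell(v'))=\ell(v)$. The UGC states that for every $\eta>0$ there is $R$ for which it is NP-hard to distinguish games of value at least $1-\eta$ from games of value at most $\eta$. Take $\eta=\min\{\zeta,\ \iota^2\zeta^2/(4|\mathcal M|)\}$.

Let $U=V'\times\mathcal M\times\{\pm1\}^R$. The cost of $(v',\mu,x)$ is $w_\mu/|V'|$ times the probability of $x$ under independent signs of mean $\mu$. For each $e=(\mu,\mu')$, distribute total edge weight $\lambda_e$ according to the following experiment, discarding loops.

1. Choose a uniform $v\in V$ and two independent uniform neighbors $v_1,v_2$.
2. Draw $R$ independent pairs of signs $(x_i,x_i')$ with means $\mu,\mu'$ and $\mathbb Ex_ix_i'=\rho$.
3. Independently with probability $\zeta$, resample each of the $2R$ signs from its marginal.
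4. Join $(v_1,\mu,x\circ\pi_{vv_1})$ to $(v_2,\mu',x'\circ\pi_{vv_2})$.

Set $\tau=((1-\rho)/2-4\zeta)B$.

**Completeness.** Suppose $\ell$ satisfies a $1-\eta$ fraction of the edges. Then the set $\{(v',\mu,x):x_{\ell(v')}=-1\}$ has cost $W$ and cut value at least $\tau$. Recall that $\gamma(1-\rho)/2=\theta_*/\pi$. An $(\alpha,\gamma-\epsilon)$-bicriteria algorithm therefore achieves
$$f(S)-w(S)\ge(\gamma-\epsilon)\tau-\alpha W\ge\Big(\frac{\theta_*}\pi-\epsilon-4\zeta\Big)B-\alpha W,\tag{13}$$
either in expectation or with constant probability.

**Soundness.** Suppose the game has value at most $\eta$, and fix $X\subseteq U$. Let $F_{v',\mu}(x)$ be the probability that $(v',\mu,\tilde x)\in X$, where $\tilde x$ is obtained from $x$ by the resampling of Step 3. The influences of this function sum to at most $\max_jj(1-\zeta)^{2j}\le1/\zeta$. For $v\in V$, put
$$F_{v,\mu}(x)=\mathbb E_{v'\sim v}F_{v',\mu}(x\circ\pi_{vv'}),\qquad q_v(\mu)=\mathbb EF_{v,\mu}.$$
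With $x,x'$ as in Step 2,
$$w(X)=\mathbb E_v\sum_\mu w_\mu q_v(\mu),\qquad f(X)=\mathbb E_v\sum_e\lambda_e\Big(q_v(\mu)+q_v(\mu')-2\,\mathbb E[F_{v,\mu}(x)F_{v,\mu'}(x')]\Big).$$

Call $v$ *bad* if some $F_{v,\mu}$ has a coordinate of influence above $\iota$, and label $v$ by that coordinate. Influences are convex and at most $1$. So for at least an $\iota/2$ fraction of the neighbors $v'$, the matching coordinate of $F_{v',\mu}$ has influence at least $\iota/2$. Over all $\mu$, each $v'$ has at most $2|\mathcal M|/(\iota\zeta)$ such coordinates. Label $v'$ by a random one of them.

In expectation, this labeling satisfies at least an $\iota^2\zeta/(4|\mathcal M|)$ fraction of the edges at each bad vertex. By the choice of $\eta$, at most a $\zeta$ fraction of $V$ is bad. Applying (M) at the other vertices, and then (12), gives
$$f(X)-w(X)\le\Big(\frac{\theta_*}\pi-\epsilon+3\zeta\Big)B-\alpha W-\delta.\tag{14}$$

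**Conclusion.** The bound in (13) exceeds the bound in (14) by at least the constant $\delta/2$. This gap also absorbs the error from rounding the edge weights and $\tau$ to rationals. Always $f-w\le B$. So in the completeness case the algorithm exceeds the bound in (14) with constant probability, whereas in the soundness case no set does. Running the algorithm under its polynomial time limit and checking its output would therefore give $\mathrm{NP}=\mathrm{RP}$.

Finally, the costs are bounded integer multiples of a common unit. Replace each vertex by the corresponding number of copies, each costing one unit, and split every edge weight evenly among the pairs of copies. Completeness is unchanged. For any set of copies, $f-w$ equals its expectation in the original graph when each vertex is selected independently, with probability equal to the chosen fraction of its copies. So (14) still holds, and the theorem follows for uniform costs. ∎
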